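# Suboptimal subspace construction with two nonzeros per row

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced estimators of $\log\det A$ start from a nearly optimal rank-$k$ subspace in the range of a sketch $BS$, where $B=\log A$. Han, Li, Huang and Zhu derive a sketch size linear in $k$ from the second Johnson–Lindenstrauss (JL) moment of $S$ alone. A CountSketch satisfies the same moment bound, yet needs order $k^2$ columns. We ask how many independent sketches of this kind restore the linear bound. For CountSketch the answer is two. For every matrix $B$, a sign matrix with two nonzeros per row and $O(k/\epsilon)$ columns yields a $(1+\epsilon)$-optimal rank-$k$ subspace in the Frobenius norm. The sparsity and the order of the number of columns are both optimal, whereas earlier guarantees at this size need at least order $\log k$ nonzeros per row. For arbitrary sketches with only a second-moment bound, a doubly logarithmic number of independent blocks suffices.

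## 1 Introduction

For a symmetric positive definite matrix $A$ with $\lambda_{\min}(A)\ge1$, the log-determinant is the trace of the positive semidefinite matrix $B=\log A$. Stochastic Lanczos quadrature [24] estimates this trace from random quadratic forms. Its variance drops when a dominant subspace of $B$ is treated separately [14, 17]. One therefore draws a random $S\in\mathbb R^{n\times q}$ and seeks, in the range of $BS$, a matrix $Q$ with at most $k$ orthonormal columns such that

$$\|B-QQ^TB\|_F^2\le(1+\epsilon)\|B-B_k\|_F^2, \tag{1.1}$$

where $B_k$ is a best rank-$k$ approximation. The randomized SVD has the same goal.

Han, Li, Huang and Zhu [14] obtain a bound of this type for Gaussian $S$ with $q\ge288k/(\epsilon^2\delta)$, where $\delta$ is the failure probability. Their argument uses only one property of $S$:

$$\mathbb E\big(\|S^Tx\|_2^2-1\big)^2\le 2/q\qquad\text{for all unit vectors }x. \tag{1.2}$$

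This property also holds for a CountSketch, which has one nonzero per row and is known to need order $k^2$ columns. So (1.2) cannot suffice by itself (Remark 1). This raises a question: *how many independent blocks with a moment bound of this kind are needed to obtain (1.1) with $O(k/\epsilon)$ columns in total?*

Earlier work on the choice of $S$ falls into four groups.

First, dense Gaussian matrices achieve (1.1) with $O(k/\epsilon)$ columns [13]. Epperly and Webber [12] give the sharp worst-case theory for the randomized SVD.

Second, sparse matrices have been analysed as subspace embeddings. One CountSketch works with $O(k^2+k/\epsilon)$ columns [6, 19]. Cohen [7] embeds a $k$-dimensional space using $O(\beta k\log k)$ columns and $O(\log_\beta k)$ nonzeros per row, for $\beta>2$. Linear dimension is possible with polylogarithmic sparsity [4]; see [3] for later improvements. With constant sparsity, however, an embedding needs $k^{1+\Omega(1)}$ columns [20].

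Third, Tropp [23] and Camaño, Epperly, Meyer and Tropp [2] keep only the lower half of the embedding inequality, called subspace injection. This gives a constant-factor approximation with $O(k)$ columns and $O(\log k)$ nonzeros per row. Experiments in [2] suggest that a constant number of stacked CountSketches is enough. Injection alone does not imply relative error close to one [22].

Fourth, Cheung, Kwok and Lau [5] preserve the exact rank using two nonzeros per row, drawn from a large field. Their argument is algebraic and gives no norm bound.

We prove that two independent CountSketches give (1.1) with $O(k/\epsilon)$ columns. To our knowledge, this is the first guarantee with constant sparsity and a number of columns linear in $k$, even for a constant approximation factor. Unlike the second and third approaches, the proof cannot go through an embedding or an injection, because this sketch is neither (Remark 2).

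The proof has three ingredients.

1. Half of one CountSketch approximates all but $O(k)$ of the columns of $B$ that it has not seen. This adapts the exchangeability argument behind the sampling lemmas of [9, 16].
2. The exceptional columns form a random forest and can be recovered by peeling, as in perfect hashing [10].
3. A second-moment computation turns a constant factor into $1+\epsilon$, in the spirit of adaptive sampling [11].

For general blocks we use a different argument, a subspace analogue of the multilevel hashing of Broder and Karlin [1].

Section 2 fixes notation and Section 3 states the results. Section 4 proves them. Section 5 compares them with other bounds, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Preliminaries

The main result is Theorem 3.1. Its proof follows the route

$$\text{Lemma 4.1}\to\text{Lemma 4.2}\to\text{Lemma 4.3}\to\text{Lemmas 4.4, 4.5, 4.6}\to\text{Theorem 3.1}.$$

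Throughout, $B\in\mathbb R^{m\times n}$ is an arbitrary matrix with columns $b_1,\dots,b_n$, and $1\le k\le n$. The matrix $V\in\mathbb R^{n\times k}$ holds $k$ leading right singular vectors, so that $B_k=BVV^T$. Put $\tau=\|B-B_k\|_F^2$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E[X;\mathcal A]$ for $\mathbb E[X\mathbf 1_{\mathcal A}]$.

**Definition 1 (CountSketch).** A CountSketch with $r$ columns is an $n\times r$ matrix whose $i$-th row is $\sigma_ie_{h(i)}^T$. The *buckets* $h(i)\in\{1,\dots,r\}$ and the signs $\sigma_i\in\{\pm1\}$ are uniform and mutually independent.

**Definition 2 (Second JL moment [15]).** A random matrix $S$ with $n$ rows has second JL moment at most $\eta^2$ if $\mathbb E(\|S^Tx\|^2-1)^2\le\eta^2$ for every unit vector $x$.

For a CountSketch this expectation equals $\frac2r\sum_{i\ne j}x_i^2x_j^2\le 2/r$.

**Definition 3 (Extracted subspace).** Let $P$ be the orthogonal projector onto the range of $BS$. Let $Q$ be an orthonormal basis of the range of $(PB)_k$. The *excess error* is $\mathcal E=\|B-QQ^TB\|_F^2-\tau\ge0$.

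This is the subspace returned by the truncated randomized SVD. We need two standard facts.

**Lemma 2.1.** If $PZ=Z$ and $\operatorname{rank}Z\le k$, then $\|B-QQ^TB\|_F\le\|B-Z\|_F$. In particular, $\mathcal E\le\|(I-P)BV\|_F^2$.

*Proof.* We have $\|B-Z\|_F^2=\|(I-P)B\|_F^2+\|PB-Z\|_F^2$, which is minimized by $Z=(PB)_k=QQ^TB$. For the second claim take $Z=PBVV^T$. ∎

**Lemma 2.2** (see [15]). If $S$ has second JL moment at most $\eta^2$, then for fixed $X,Y$,
$$\mathbb E\|X(SS^T-I)Y\|_F^2\le\eta^2\|X\|_F^2\|Y\|_F^2.$$

*Proof.* For unit $x,y$, polarization bounds the $L^2$ norm of $x^T(SS^T-I)y$ by $\frac\eta4(\|x+y\|^2+\|x-y\|^2)=\eta$. Sum over the rows of $X$ and the columns of $Y$. ∎

**Remark 1.** Lemma 4.3 of [14] asserts that a second JL moment of at most $\epsilon^2\delta/(36k)$ gives a projection-cost-preserving sketch (PCPS) with probability $1-4\delta$. Its proof controls each fixed vector, while an embedding must control all vectors of a subspace on one event.

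For a counterexample, take $B=\operatorname{diag}(I_{k+1},0)$ and a CountSketch with $\lceil72k/(\epsilon^2\delta)\rceil$ columns. As $k\to\infty$, two of the first $k+1$ indices share a bucket with probability tending to one. Then $BS$ has rank at most $k$, so some rank-$k$ projection has zero cost on $BS$ and positive cost on $B$.

Gaussian matrices do give a PCPS with $O((k+\log(1/\delta))/\epsilon^2)$ columns [8, 18], so the order of the Gaussian bound in [14] is unaffected.

## 3 Construction of the subspace

Our main theorem shows that a second CountSketch removes the quadratic dependence on $k$.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Suppose that

- $q$ is a positive multiple of $8$, and
- $S=[S_1,S_2]$, where $S_1,S_2$ are independent CountSketches with $q/2$ columns each.

Then for every $B$ and $k$ there is an event $\mathcal G$ such that

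$$\mathbb P(\mathcal G^c)\le\Big(\frac{Ck}{q}\Big)^2,\qquad \mathbb E[\mathcal E;\mathcal G]\le\frac{Ck}{q}\,\|B-B_k\|_F^2. \tag{3.1}$$

In particular, if $\epsilon,\delta\in(0,1)$ and $q\ge2Ck/(\epsilon\delta)$, then (1.1) holds with probability at least $1-\delta$.

The proof gives $C=25000$, which we have not tried to optimize. Both orders in (3.1) are sharp (Proposition 5.1). For an explicitly stored $B$, forming $BS$ takes at most $2\operatorname{nnz}(B)$ additions.

The second theorem assumes only the moment bound used in [14].

**Theorem 3.2.** Let $\epsilon,\delta\in(0,1)$. Suppose that

- $q\ge128k/(\epsilon\delta)$ and $t=\lceil\log_2\log_2q\rceil$, and
- $S=[S_1,\dots,S_t]$, where the blocks are independent and $S_j$ has second JL moment at most $2^{j+1}/q$.

Then for every $B$, (1.1) holds with probability at least $1-\delta$.

For any family satisfying (1.2), the block $S_j$ needs $\lceil q/2^j\rceil$ columns, so $S$ has at most $q+t$ columns. This covers CountSketches with only pairwise independent buckets and four-wise independent signs.

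**Corollary 3.1.** Let $A$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$. Let $S$ be as in either theorem, with $q$ satisfying the stated bound in terms of $\epsilon$ and $\delta$. Each of the following holds with probability at least $1-\delta$.

(a) If $Q$ is extracted from $B=\log A$, then $\Delta=(I-QQ^T)\log(A)(I-QQ^T)$ satisfies
$$\|\Delta\|_F\le\sqrt{\frac{1+\epsilon}{4k}}\,\log\det A.$$

(b) If $M=A-I$ and $\widehat M$ is a best rank-$k$ approximation of $MS(S^TMS)^\dagger S^TM$, then
$$0\le\log\det A-\log\det(I+\widehat M)\le(1+\epsilon)\sum_{j>k}\log\lambda_j .$$

Part (a) is the estimate that the method of [14] needs from its subspace. Part (b) accesses $A$ only through the single sparse product $AS$.

The proofs are given in Sections 4.5–4.7.

## 4 Error analysis

In Sections 4.1–4.5 we fix $\lambda>0$ with $\tau\le k\lambda$ and put
$$\phi(x)=\frac{\|x\|^2}{\lambda+\|x\|^2}.$$

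### 4.1 The columns missed by half of a CountSketch

We first show that a sparse random combination of vectors cannot be much smaller than expected, however different their lengths are.

**Lemma 4.1.** Let $u_i$ be finitely many vectors and let $0<p\le1/2$. Let the $\xi_i$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. With $\mu=p\sum_i\phi(u_i)$,
$$\mathbb E\,\phi\Big(\sum_i\xi_iu_i\Big)\ge\frac{\mu}{1+6\mu}.$$

*Proof.* By scaling, assume $\lambda=1$. Let $w=\sqrt{2\theta}\,g$, where $\theta$ is standard exponential and $g$ is an independent standard Gaussian vector. Then
$$\mathbb E\cos\langle w,x\rangle=\mathbb Ee^{-\theta\|x\|^2}=1-\phi(x).$$
Put $Z=p\sum_i(1-\cos\langle w,u_i\rangle)$, so that $\mathbb EZ=\mu$. For fixed $w$,
$$\mathbb E_\xi\cos\Big\langle w,\sum_i\xi_iu_i\Big\rangle=\prod_i\big(1-p(1-\cos\langle w,u_i\rangle)\big)\le e^{-Z}\le\frac1{1+Z},$$
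because every factor is nonnegative. Hence $\mathbb E\phi(\sum_i\xi_iu_i)\ge\mathbb E[Z/(1+Z)]$.

With $a=\|u_i\|^2$, the double-angle formula gives
$$\mathbb E(1-\cos\langle w,u_i\rangle)^2=\frac32-\frac2{1+a}+\frac1{2(1+4a)}=\frac{6a^2}{(1+a)(1+4a)}\le6\phi(u_i)^2.$$
Minkowski's inequality then yields $\mathbb EZ^2\le6\mu^2$. Finally, by Cauchy–Schwarz,
$$\mu^2\le\mathbb E\frac Z{1+Z}\cdot\mathbb E[Z(1+Z)]\le(\mu+6\mu^2)\,\mathbb E\frac Z{1+Z}.\qquad∎$$

**Lemma 4.2.** Let $B'$ be a column submatrix of $B$, and let $S'$ be a CountSketch with $r'$ columns and bucket map $h$. Fix a set $R$ of $t\le r'-2$ buckets. Let $P_R$ project onto the span of the columns of $B'S'$ indexed by $R$, and put
$$\Lambda=\sum_{i:\,h(i)\notin R}\phi\big((I-P_R)b_i\big),$$
where $i$ runs over the columns of $B'$. Then
$$\mathbb E\frac{\Lambda}{r'-t+6\Lambda}\le\frac k{t+1}+\frac k{r'}.$$

*Proof.* Assume $R=\{1,\dots,t\}$, and let $Y=[y_1,\dots,y_{t+1}]$ be the first $t+1$ columns of $B'S'$. The ridge leverage scores $l_a=y_a^T(YY^T+\lambda I)^{-1}y_a$ satisfy
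$$\sum_al_a=\sum_j\frac{s_j(Y)^2}{s_j(Y)^2+\lambda}\le k+\frac{\|Y-Y_k\|_F^2}{\lambda},$$
where $s_j(Y)$ are the singular values.

The matrix $B'$ is the sum of a matrix of rank at most $k$ and a matrix of squared Frobenius norm at most $k\lambda$. Each column of $S'$ has covariance $I/r'$. Therefore $\mathbb E\|Y-Y_k\|_F^2\le(t+1)k\lambda/r'$. Since the columns of $Y$ are exchangeable,
$$\mathbb E\,l_{t+1}\le\frac k{t+1}+\frac k{r'}.$$

By the Sherman–Morrison formula, $l_{t+1}=\omega/(1+\omega)$ with
$$\omega=y_{t+1}^T\Big(\lambda I+\sum_{a\le t}y_ay_a^T\Big)^{-1}y_{t+1}\ge\frac{\|(I-P_R)y_{t+1}\|^2}\lambda .$$
Thus $l_{t+1}\ge\phi((I-P_R)y_{t+1})$.

Now condition on the first $t$ columns of $S'$. Each remaining index enters bucket $t+1$ independently with probability $p=1/(r'-t)$ and carries a fresh sign. Lemma 4.1, applied to $u_i=(I-P_R)b_i$, bounds the conditional mean of $l_{t+1}$ from below by $\Lambda/(r'-t+6\Lambda)$. ∎

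We turn to the setting of Theorem 3.1. Put $r=q/2$, and let $(h,\sigma)$ and $(h',\sigma')$ define $S_1$ and $S_2$. Split the buckets of $S_1$ into two halves $R_1,R_2$.

For $s=1,2$, let $J_s=h^{-1}(R_s)$. Let $\mathcal F_s$ be the $\sigma$-field generated by the columns of $S_1$ in the *opposite* half $R_{3-s}$, and let $P_s$ project onto the span of the corresponding columns of $BS_1$. Define
$$u_i=(I-P_s)b_i\qquad(i\in J_s).$$
Call $i$ *heavy* if $\|u_i\|^2>\lambda$, and *light* otherwise. Let $H_s$ and $L_s$ be the heavy and light indices in $J_s$, and put
$$N_s=|H_s|,\qquad\ell_s=\sum_{i\in L_s}\|u_i\|^2,\qquad K_s=N_s+\ell_s/\lambda .$$
All these objects are $\mathcal F_s$-measurable. Given $\mathcal F_s$, the pairs $(h(i),\sigma_i)$ for $i\in J_s$ are independent and uniform on $R_s\times\{\pm1\}$.

The symbols $H,L,N,\ell,K$ denote the unions or sums over $s=1,2$. Note that
$$N_s\ell_s\le\lambda K_s^2/4,\qquad N\ell\le\lambda K^2/4. \tag{4.1}$$

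**Lemma 4.3.** Let $\mathcal A_s=\{K_s\le r/16\}$ and $\kappa=152k^2$. Then
$$\mathbb E[K_s^2;\mathcal A_s]\le\kappa,\qquad\mathbb P(\mathcal A_s^c)\le256\kappa/r^2.$$

*Proof.* Let $\psi(x)=x/(r+6x)$, which is increasing on $[0,\infty)$. Split $R_{3-s}$ into sets $R'$ and $R''$ of size $r/4$.

Lemma 4.2 for $B$, $S_1$ and $R'$ gives a variable $\Lambda'$ with $\mathbb E\psi(\Lambda')\le5k/r$. Condition on the columns of $S_1$ in $R'$, which determine $\Lambda'$. The indices outside these buckets are sketched by a CountSketch with $3r/4$ columns. Lemma 4.2 for this sketch and $R''$ gives a variable $\Lambda''$ for which the conditional mean of $\psi(\Lambda'')$ is at most $16k/(3r)$.

Enlarging a span decreases the distances to it, and $\phi(u)\ge\frac12\min(1,\|u\|^2/\lambda)$. Hence
$$\min(\Lambda',\Lambda'')\ge\sum_{i\in J_s}\phi(u_i)\ge K_s/2 .$$
For $\bar K=\min(K_s,r/16)$ we have $\psi(\bar K/2)\ge8\bar K/(19r)$. Consequently
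$$\mathbb E\bar K^2\le\Big(\frac{19r}8\Big)^2\,\mathbb E[\psi(\Lambda')\psi(\Lambda'')]\le\Big(\frac{19}8\Big)^2\frac{80}3k^2\le\kappa.$$
Both claims follow, the second by Markov's inequality. ∎

### 4.2 The graph of heavy columns

Form a bipartite multigraph $\Gamma$. Its left vertices are the buckets of $S_1$ and its right vertices are the buckets of $S_2$. Each heavy index $i$ is an edge joining $h(i)$ to $h'(i)$.

Let $D_a$ be the degree of the left vertex $a$. For any vertex $x$, let $e(x)$ be the number of edges in its component. Define
$$X=\sum_a(D_a^3-D_a),\qquad \mathcal B=\mathcal A_1\cap\mathcal A_2\cap\{X\le r/8\},\qquad \mathcal G=\mathcal B\cap\{\Gamma\text{ is a forest}\}.$$
Parallel edges count as a cycle. The event $\mathcal B$ depends only on $S_1$. On $\mathcal B$,
$$N\le K\le r/8,\qquad\sum_aD_a^3=N+X\le r/4. \tag{4.2}$$
Lemma 4.3 also gives $\mathbb E[K^2;\mathcal B]\le4\kappa$.

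**Lemma 4.4.** We have $\mathbb E[X;\mathcal B]\le14\kappa/r$ and $\mathbb P(\mathcal G^c)\le638\kappa/r^2$. On $\mathcal B$, every left vertex $a$ satisfies
$$\mathbb E[e(a)^2\mid S_1]\le8D_a^2. \tag{4.3}$$

*Proof.* Given $\mathcal F_s$, each $D_a$ with $a\in R_s$ is binomial with mean $\nu=2N_s/r$, and $\nu\le1/8$ on $\mathcal A_s$. Since $D^3-D=D(D-1)(D-2)+3D(D-1)$, on $\mathcal A_s$ we get
$$\mathbb E\Big[\sum_{a\in R_s}(D_a^3-D_a)\,\Big|\,\mathcal F_s\Big]\le\frac r2(\nu^3+3\nu^2)\le\frac{7K_s^2}r.$$
Thus $\mathbb E[X;\mathcal A_1\cap\mathcal A_2]\le14\kappa/r$. Lemma 4.3 and Markov's inequality give $\mathbb P(\mathcal B^c)\le(512+112)\kappa/r^2$.

Fix $S_1$ in $\mathcal B$. The right endpoints of the edges are then independent and uniform. A cycle of length $2j$ is specified by $j$ distinct left vertices and an ordered pair of distinct edges at each. It is present with probability $r^{-j}$. Since $\sum_aD_a(D_a-1)\le X/3$, the conditional probability of a cycle is at most
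$$\sum_{j\ge1}\Big(\frac X{3r}\Big)^j\le\frac Xr.$$
Averaging adds $14\kappa/r^2$ to the failure probability, which proves the second claim.

For (4.3), explore the component of $a$ with a queue that initially holds the $D_a$ edges at $a$. Process an edge $i$ as follows. If its right endpoint has already been inspected, do nothing. Otherwise inspect $h'(i)$, revealing all other edges $j$ that end there. Whenever such an edge leads to a new left vertex, append all $D_{h(j)}$ edges at that vertex. Every edge of the component enters the queue exactly once.

Given the past, the unrevealed endpoints are independent and uniform on the uninspected right vertices. There are at least $r-N\ge r/2$ of these. The number of edges appended in one step is therefore stochastically dominated by $\sum_{j\in H}\beta_jD_{h(j)}$, with independent Bernoulli$(2/r)$ variables $\beta_j$. By (4.2), this sum has mean $\mu\le1/2$ and variance $v\le1/2$.

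A Galton–Watson tree with this offspring law has total size of mean $(1-\mu)^{-1}\le2$ and variance $v(1-\mu)^{-3}\le4$. The variable $e(a)$ is dominated by a sum of $D_a$ independent copies of that size. Hence its second moment is at most $4D_a^2+4D_a\le8D_a^2$. ∎

### 4.3 The error bound for the heavy columns

Let $\widehat B=(I-P)B$, with columns $\hat b_i$. The range of $P_s$ lies in that of $P$, so
$$\hat b_i=(I-P)u_i,\qquad\widehat BS=0. \tag{4.4}$$
Subscripts $H$ and $L$ select columns of $\widehat B$ and of $U=[u_1,\dots,u_n]$, and rows of $V$.

**Lemma 4.5.** $\mathbb E[\|\widehat B_H\|_F^2;\mathcal G]\le38\lambda\kappa/r$.

*Proof.* For a left vertex $a$ and a right vertex $c$, put
$$z_a=\sum_{i\in L,\ h(i)=a}\sigma_iu_i,\qquad z_c=\sum_{i\in L,\ h'(i)=c}\sigma_i'u_i .$$
By (4.4), at each vertex $x$ a signed sum of the vectors $\hat b_i$ over the incident edges equals $-(I-P)z_x$.

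Suppose $\Gamma$ is a forest. Deleting an edge $i$ from a component with $e$ edges leaves two trees. Let $\mathcal T$ be either one; it has at most $e$ vertices. Induction from the leaves of $\mathcal T$ gives $\|\hat b_i\|\le\sum_{x\in\mathcal T}\|z_x\|$. Applying Cauchy–Schwarz and summing over the edges, we obtain
$$\|\widehat B_H\|_F^2\le\sum_xe(x)^2\|z_x\|^2. \tag{4.5}$$
The lengths of the heavy columns no longer appear. We bound the mean of the right side over the larger event $\mathcal B$.

*Left vertices.* The vectors $z_a$ are determined by $S_1$, so (4.3) allows us to replace $e(a)^2$ by $8D_a^2$. Given $\mathcal F_s$, the variables $D_a$ and $z_a$ for $a\in R_s$ depend on disjoint sets of indices, and so are independent. On $\mathcal A_s$, with $\nu=2N_s/r\le1/8$,
$$\mathbb E\Big[\sum_{a\in R_s}D_a^2\|z_a\|^2\,\Big|\,\mathcal F_s\Big]\le\frac r2(\nu+\nu^2)\frac{2\ell_s}r\le\frac{9N_s\ell_s}{4r}\le\frac{\lambda K_s^2}r .$$
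Since $\mathcal B\subset\mathcal A_s$, the left vertices contribute at most $16\lambda\kappa/r$.

*Right vertices.* Given $S_1$, the vector $z_c$ is independent of $\Gamma$ and has mean squared norm $\ell/r$. Assigning to each nonisolated right vertex one of its edges shows that $\sum_ce(c)^2\le\sum_aD_ae(a)^2$. By (4.1)–(4.3), on $\mathcal B$,
$$\mathbb E\Big[\sum_ce(c)^2\|z_c\|^2\,\Big|\,S_1\Big]\le\frac{8(N+X)\ell}r\le\frac{2\lambda K^2}r+\lambda X,$$
where we used $\ell\le\lambda K\le\lambda r/8$. The right vertices therefore contribute at most $(8+14)\lambda\kappa/r$. ∎

### 4.4 The error bound for the light columns

**Lemma 4.6.** $\mathbb E[\|\widehat B_LV_L\|_F^2;\mathcal B]\le2\lambda\kappa/r$.

*Proof.* Condition on $S_1$ and on the heavy rows of $S_2$. Let $F$ be the submatrix of $S_2$ with rows in $L$ and columns outside $h'(H)$. These buckets contain no heavy index, so $\widehat B_LF=0$. By (4.4),
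$$\|\widehat B_LV_L\|_F=\|\widehat B_L(I-FF^T)V_L\|_F\le\|U_L(I-FF^T)V_L\|_F .$$
Let $v_i^T$ be the $i$-th row of $V$. The last matrix equals
$$\sum_{i\in L}\mathbf 1\{h'(i)\in h'(H)\}\,u_iv_i^T-\sum_{\substack{i,j\in L\\ i<j}}\sigma_i'\sigma_j'\,\mathbf 1\{h'(i)=h'(j)\notin h'(H)\}\,(u_iv_j^T+u_jv_i^T).$$
Averaging over the signs removes the cross terms between the two sums and within the second sum.

The indicators in the first sum are independent with mean $p\le N/r$. Since $V$ has orthonormal columns, the mean squared norm of this sum is
$$p^2\|U_LV_L\|_F^2+p(1-p)\sum_{i\in L}\|u_i\|^2\|v_i\|^2\le p\ell.$$
For the second sum it is at most $\frac2r\sum_{i\ne j}\|u_i\|^2\|v_j\|^2\le2k\ell/r$.

The total is at most $(N+2k)\ell/r\le\lambda(K^2/4+2kK)/r$. Its mean over $\mathcal B$ is at most $\lambda(\kappa+4k\sqrt\kappa)/r\le2\lambda\kappa/r$. ∎

### 4.5 Proof of Theorem 3.1

Lemma 4.4 and $r=q/2$ give $\mathbb P(\mathcal G^c)\le(623k/q)^2$. By Lemma 2.1,
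$$\mathcal E\le\|\widehat B_HV_H+\widehat B_LV_L\|_F^2\le2\|\widehat B_H\|_F^2+2\|\widehat B_LV_L\|_F^2 .$$
Lemmas 4.5 and 4.6 now yield
$$\mathbb E[\mathcal E;\mathcal G]\le\frac{80\lambda\kappa}r=\frac{24320\,k^2\lambda}q.$$
If $\tau>0$, take $\lambda=\tau/k$. If $\tau=0$, let $\lambda\downarrow0$. Since $S$ takes finitely many values, one event $\mathcal G$ recurs along a sequence of such $\lambda$, and it satisfies $\mathbb E[\mathcal E;\mathcal G]=0$. This proves (3.1).

If $q\ge2Ck/(\epsilon\delta)$, Markov's inequality gives $\mathbb P(\mathcal E>\epsilon\tau)\le\delta^2/4+\delta/2\le\delta$. ∎

### 4.6 Proof of Theorem 3.2

Each block will recover the part of the leading subspace on which it is well conditioned, and pass the rest to the next block.

We construct subspaces $\operatorname{range}(V)=\mathcal V_0\supset\mathcal V_1\supset\cdots$ of dimensions $k_j$, and decompositions $B=Z_j+W_j+T_j$, all determined by $S_1,\dots,S_j$. They will satisfy the following conditions:

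- the columns of $Z_j$ lie in the range of $B[S_1,\dots,S_j]$, and its rows lie in $\mathcal V_0$;
- the rows of $W_j$ lie in $\mathcal V_j$;
- the rows of $T_j$ are orthogonal to $\mathcal V_j$.

Start with $Z_0=0$, $W_0=B_k$ and $T_0=B-B_k$.

At step $j$, choose an orthonormal basis $O=[O_+,O_-]$ of $\mathcal V_{j-1}$ for which $G=O^TS_jS_j^TO$ is diagonal. Here $O_+$ corresponds to the block $G_+$ of eigenvalues at least $1/2$. Put $\mathcal V_j=\operatorname{range}(O_-)$ and $Y=S_j^TO_+G_+^{-1}O_+^T$. Since $W_{j-1}=W_{j-1}OO^T$, we have $W_{j-1}S_jY=W_{j-1}O_+O_+^T$. The decomposition and the three conditions are therefore preserved by
$$Z_j=Z_{j-1}+(B-Z_{j-1})S_jY,\qquad W_j=W_{j-1}O_-O_-^T,\qquad T_j=T_{j-1}-T_{j-1}S_jY.$$

Because $T_{j-1}O=0$,
$$0\le\|T_j\|_F^2-\|T_{j-1}\|_F^2=\|T_{j-1}S_jY\|_F^2\le4\|T_{j-1}(S_jS_j^T-I)O\|_F^2 .$$
Also $k_j\le4\|G-I\|_F^2$. Put $y_j=2^{j+5}k_j/q$, and let $\mathbb E_j$ denote expectation over $S_j$ given the earlier blocks. Lemma 2.2 gives
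$$\mathbb E_jy_j\le y_{j-1}^2,\qquad\mathbb E_j\|T_j\|_F^2\le(1+y_{j-1}/2)\|T_{j-1}\|_F^2. \tag{4.6}$$

By Jensen's inequality, $y_j^{2^{-j}}$ is a nonnegative supermartingale. Let
$$\mathcal G_j=\{y_i\le2^{-2^i}\text{ for all }0\le i\le j\}.$$
The maximal inequality gives $\mathbb P(\mathcal G_t^c)\le2y_0$. On $\mathcal G_t$ we have $y_t\le1/q$, which forces $k_t=0$. Then $B-Z_t=T_t$, and Lemma 2.1 gives $\mathcal E\le\|T_t\|_F^2-\tau$.

Since $y_{j-1}\le1/2$ on $\mathcal G_{j-1}$, (4.6) implies $\mathbb E[y_j;\mathcal G_j]\le2^{-j}y_0$. Hence $d_j=\mathbb E[\|T_j\|_F^2-\tau;\mathcal G_j]$ satisfies $d_0=0$ and
$$d_j\le\big(1+\tfrac12\,2^{-2^{j-1}}\big)d_{j-1}+2^{-j}y_0\tau .$$
The product of the factors in parentheses is at most $e^{1/2}<2$, so $d_t\le2y_0\tau$. By Markov's inequality,
$$\mathbb P(\mathcal E>\epsilon\tau)\le2y_0+\frac{2y_0}\epsilon\le\frac{128k}{\epsilon q}\le\delta.\qquad∎$$

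### 4.7 Proof of Corollary 3.1

Both parts follow from (1.1) by known arguments, from [17] and [21] respectively.

(a) If $\beta_1\ge\dots\ge\beta_n\ge0$ are the eigenvalues of $B$, then
$$\tau\le\frac1k\Big(\sum_{j\le k}\beta_j\Big)\Big(\sum_{j>k}\beta_j\Big)\le\frac{(\operatorname{tr}B)^2}{4k}.$$
Moreover $\|\Delta\|_F\le\|B-QQ^TB\|_F$.

(b) Take $B=M^{1/2}$, so that $MS(S^TMS)^\dagger S^TM=BPB\preceq M$. The ordered eigenvalues $\hat\mu_j$ of $BPB$ are thus at most $\mu_j=\lambda_j-1$. This gives the lower bound.

Inequality (1.1) reads $\sum_{j\le k}(\mu_j-\hat\mu_j)\le\epsilon\sum_{j>k}\mu_j$. The function $\rho(x)=\log(1+x)/x$, with $\rho(0)=1$, is decreasing. Therefore
$$\sum_{j\le k}\log\frac{1+\mu_j}{1+\hat\mu_j}\le\rho(\mu_k)\sum_{j\le k}(\mu_j-\hat\mu_j)\le\epsilon\rho(\mu_k)\sum_{j>k}\mu_j\le\epsilon\sum_{j>k}\log\lambda_j .$$
Adding $\sum_{j>k}\log\lambda_j$ to both sides completes the proof. ∎

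## 5 Comparison with other methods

### 5.1 Sparsity and number of columns

Table 1 lists sufficient parameters at constant failure probability. The embedding rows combine a constant-distortion embedding with Lemma 2.2.

**Table 1.** Guarantees for subspaces constructed from $BS$.

| Sketch | Nonzeros per row | Columns | Error factor |
|---|---|---|---|
| Gaussian, through PCPS [8, 14] | dense | $O(k/\epsilon^2)$ | $1+\epsilon$ |
| Gaussian [13] | dense | $O(k/\epsilon)$ | $1+\epsilon$ |
| One CountSketch [6, 19] | $1$ | $O(k^2+k/\epsilon)$ | $1+\epsilon$ |
| Sparse embedding [7] | $O(\log_\beta k)$ | $O(\beta k\log k+k/\epsilon)$ | $1+\epsilon$ |
| Sparse embedding [4] | $\operatorname{polylog}k$ | $O(k/\epsilon)$ | $1+\epsilon$ |
| Sparse injection [2, 23] | $O(\log k)$ | $O(k)$ | $O(1)$ |
| Theorem 3.2, CountSketch blocks | $O(\log\log(k/\epsilon))$ | $O(k/\epsilon)$ | $1+\epsilon$ |
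| **Theorem 3.1** | $2$ | $O(k/\epsilon)$ | $1+\epsilon$ |

### 5.2 Sharpness of the bounds

**Proposition 5.1.** Let $q\ge k$.

(a) For one CountSketch with $q$ columns and $B=\operatorname{diag}(I_k,0)$, inequality (1.1) holds with probability at most $\exp(-k(k-1)/(2q))$, whatever the value of $\epsilon$.

(b) For the sketch of Theorem 3.1 and the same $B$, inequality (1.1) fails with probability at least $\mu/(1+\mu)$, where $\mu=k(k-1)/q^2$.

(c) For any random $S\in\mathbb R^{n\times q}$ with $n\ge12q^2$, there is a positive definite $B$ with $\mathbb P\{\mathcal E\ge k\tau/(4q)\}\ge1/2$.

Thus the second block cannot be dropped, and neither order in (3.1) can be improved. Part (a) is the usual birthday obstruction, and (c) is a simple version of known lower bounds; compare [12]. All the examples have the form $B=\log A$ with $A\succeq I$.

**Remark 2.** Keep $q/k$ fixed in Theorem 3.1 and let $k\to\infty$. The first $k$ rows of $S$ define a random bipartite graph with a linear number of edges. With probability tending to one, it contains a path of any fixed length $p\ge2$. Choosing signs along the path gives a vector $x$ with $\|x\|^2=p$ and $\|S^Tx\|^2=2$. So $S/\sqrt2$ is neither a subspace embedding nor a subspace injection with constant parameters.

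The same example shows that the extraction in Definition 3 matters. Take $B=\operatorname{diag}(I_k,\sqrt{2/p})$. With probability bounded away from zero, index $k+1$ shares no bucket with another index. Then $e_{k+1}$ is among the $k$ leading left singular vectors of $BS$, which are the vectors used in [14]. Their squared error is $1$, while $\tau=2/p$. Definition 3 avoids this loss at the cost of a second multiplication by $B$.

## 6 Conclusions

The second JL moment does not by itself give a nearly optimal subspace from a number of columns linear in $k$. It does so after a doubly logarithmic number of independent repetitions. For CountSketch, two repetitions suffice and match the Gaussian order of the excess error, although the resulting matrix is not a subspace embedding.

Three questions remain open. We do not know whether a bounded number of blocks suffices in Theorem 3.2. The constant in Theorem 3.1 is too large to guide the choice of $q$ in practice, and we report no experiments. Finally, our proofs use the optimality of the orthogonal projection, so they do not cover sketch-and-solve least squares.

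## Appendix: Proof of Proposition 5.1

In (a) and (b) we have $\tau=0$, so (1.1) holds exactly when the first $k$ rows of $S$ are linearly independent.

(a) Independence requires distinct buckets. This has probability $\prod_{j<k}(1-j/q)\le\exp(-k(k-1)/(2q))$.

(b) Up to an overall sign, each row is uniform on $2(q/2)^2$ values. Let $Z$ count the pairs among the first $k$ rows that agree up to sign. The corresponding events are pairwise independent, so $\mathbb EZ=\mu$ and $\mathbb EZ^2\le\mu+\mu^2$. Hence $\mathbb P(Z>0)\ge\mu/(1+\mu)$.

(c) Let $V$ be a uniformly random orthonormal $k$-frame, independent of $S$, and put
$$B=\big(I+(n/q-1)VV^T\big)^{1/2}.$$
Then $\tau=n-k$. Let $\Pi$ project onto a $q$-dimensional space that contains the range of $S$ and is determined by $S$. Let $W$ be an orthonormal basis of its orthogonal complement. The range of $B^{-1}W$ is orthogonal to that of $BS$, so
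$$\tau+\mathcal E\ge\|(I-P)B\|_F^2\ge\operatorname{tr}\big[(W^TB^{-2}W)^{-1}\big].$$

Here $B^{-2}=I-(1-q/n)VV^T$. Thus $n-q-k$ eigenvalues of $W^TB^{-2}W$ equal one, and the remaining $k$ sum to at most $kq/n+\|\Pi V\|_F^2$. Since $\mathbb E\|\Pi V\|_F^2=kq/n$, this sum is at most $3kq/n$ with probability at least $1/2$. In that case the reciprocals of these $k$ eigenvalues sum to at least $kn/(3q)$, and
$$\mathcal E\ge\frac{kn}{3q}-q\ge\frac{kn}{4q}\ge\frac{k\tau}{4q}.$$
By Fubini's theorem, some fixed $V$ gives this bound with probability at least $1/2$ over $S$. ∎
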